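\documentclass[envcountsect,envcountsame,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newcommand{\Ritem}{\mathcal{R}^{\mathrm{item}}}
\newcommand{\Rbundle}{\mathcal{R}^{\mathrm{bundle}}}

\begin{document}

\title{Tight Inapproximability of the Optimal Envy-Free Item Pricing in Matching Markets with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In a matching market with budgets, each buyer $i$ has a budget $b_i$ and a single value $v_i$ for every item of her preference-set. Colini-Baldeschi, Leonardi and Zhang gave an ascending auction whose envy-free item prices earn a quarter of the optimal bundle-price revenue when $b_i\ge v_i$ for all buyers. For general budgets, item prices cannot guarantee a constant fraction of that benchmark. We therefore ask how well a polynomial-time algorithm can approximate the \emph{optimal envy-free item pricing}. Unless $P=NP$, the best ratio is exactly $2$ in general markets, and exactly $1+\ln 2$ when $b_i<v_i$ for all buyers. When $b_i\ge v_i$ for all buyers, it lies between $3/2$ and $2$. The lower bounds come from the hardness of learning monomials, and the upper bounds come from an ascending auction that needs no assumption on budgets. We also show, by an unconditional example, that item prices cannot bring the factor $4$ against the bundle-price benchmark below $5/2$.
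\end{abstract}

\section{Introduction}

This paper is about the limits of envy-free item pricing in matching markets. A seller owns $m$ indivisible items and faces $n$ buyers whose types she knows. Buyer $i$ gains $v_i$ from each item of a set $S_i$, gains nothing from the other items, and cannot pay more than $b_i$. The seller chooses an allocation and payments so as to maximize her revenue.

Fairness can be imposed in two ways. Under \emph{item pricing}, the seller posts a price on every item, and each buyer must receive a best bundle among all those she can afford. Under \emph{bundle pricing}, only the allocated bundles have prices, and no buyer may prefer the bundle of another. Item pricing is the stricter notion, and it is the one that describes a public price list.

For identical items, Feldman et al.~\cite{FFLS} gave a $2$-approximation of the optimal bundle-price revenue, and showed that item prices may earn only an $O(1/m)$ fraction of it. In matching markets, the bundle-price optimum is NP-hard to approximate within $\min\{n,m\}^{1/2-\epsilon}$~\cite{CLSZ}. Colini-Baldeschi, Leonardi and Zhang~\cite{CLZ} therefore isolated two scenarios. When $b_i\ge v_i$ for all $i$, their ascending auction finds item prices that earn a quarter of the bundle-price optimum. When $b_i<v_i$ for all $i$, they state the same ratio, but the separation of~\cite{FFLS} forces them to use bundle prices.

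That separation does not tell a seller who must post item prices how well she can choose them. Her natural benchmark is the best envy-free item pricing. For identical items sold at one price, this benchmark has an FPTAS~\cite{BFMZ}. For divisible goods, it is attained exactly by competitive prices~\cite{FGL}. For matching markets with budgets, we know of no earlier constant-factor algorithm for general instances and of no tight lower bound.

\subsection{Our results}

Assume $P\ne NP$. We prove the following about the best ratio that a polynomial-time algorithm can achieve against the optimal envy-free item pricing.
\begin{itemize}
\item In general markets it is exactly $2$ (Theorems~\ref{thm:two} and~\ref{thm:alg}). The lower bound holds even if $b_i\ge(1-\epsilon)v_i$ for all $i$.
\item If $b_i<v_i$ for all $i$, it is exactly $1+\ln 2$ (Theorems~\ref{thm:low} and~\ref{thm:scale}).
\item If $b_i\ge v_i$ for all $i$, it is at least $3/2$ and at most $2$. We do not close this gap.
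\end{itemize}
Thus neither scenario is needed for a constant approximation of item prices. The benchmark here is smaller than the one in~\cite{CLZ}, so our ratio $2$ does not replace their ratio $4$. For their benchmark we show that no item pricing algorithm, whatever its running time, has ratio below $5/2$ in the scenario $b_i\ge v_i$ (Theorem~\ref{thm:gap}). All our lower bounds concern algorithms that output item prices.

The lower bound of $2$ rests on an income effect. Take a buyer with value about $1$ and budget slightly below $2$, and suppose that all but one of her items must cost more than $1$. A small discount on the remaining item lets her afford a second one, which doubles her payment. We build $K$ classes of such buyers, in which the discounts for one class interfere with the purchases of the classes below it. A hidden pricing doubles almost every payment. Doubling more than an $O(1/K)$ fraction of them requires solving an NP-hard learning problem.

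The upper bounds come from an ascending auction that sells a set of items as soon as all the buyers interested in it can be satisfied. We show that a buyer who is priced out of this auction is priced out of \emph{every} envy-free item pricing. This is what removes the assumption on budgets.

\subsection{Related work}

\textit{Envy-free pricing.} Guruswami et al.~\cite{GHKKKM} began the study of approximation algorithms for envy-free item prices. Strong lower bounds are known for unit-demand buyers who take the cheapest item of a set~\cite{Briest,CCKK,CLN}. They do not carry over to our model, where a rich buyer facing low prices buys many items. The reduction of Section~\ref{sec:low} does use buyers who behave in this way, but it must keep all their budgets in $(1,2]$.

\textit{Revenue maximization with budgets.} The closest work is~\cite{CLZ}. We take from it the model, the two scenarios, and the use of matchings inside an ascending auction. We also take its idea of accounting separately for the buyers who pay their valuation. Our proofs do not rely on its theorems. Comparing a restricted pricing scheme with its own optimum goes back to~\cite{FFLS,BFMZ}. Finster, Goldberg and Lock~\cite{FGL} proved that the smallest feasible prices maximize revenue for divisible goods and linear valuations. Our lower bounds show that indivisibility changes the complexity of the problem. APX-hardness is known in other pricing models with budgets~\cite{CIS,CGSS}.

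\textit{Ascending price auctions.} The auction of~\cite{CLZ} was inspired by Ausubel~\cite{Ausubel}, and waits to sell until the maximum matching shrinks. Ours raises only the prices of overdemanded items, as Demange, Gale and Sotomayor~\cite{DGS} do. See~\cite{LTY} for unit-demand buyers with budgets. The set that we sell in each round is a capacitated version of the envy-free matching decomposition of Aigner-Horev and Segal-Halevi~\cite{AS}.

\textit{Hardness of learning.} Optimal hardness for agreement with monomials was proved in~\cite{FGKP} and strengthened in~\cite{FGRW}. We use the latter result as a black box.

\section{Preliminaries}

A market has a set $I$ of buyers and a set $J$ of $m$ items. Buyer $i$ has a preference-set $S_i\subseteq J$, a rational valuation $v_i>0$ and a rational budget $b_i>0$.\footnote{Buyers with zero budget may be ignored. Deleting them cannot lower the optimum, and our algorithms use positive prices.} Her utility for a bundle $X$ at payment $p$ is $v_i|X\cap S_i|-p$ if $p\le b_i$, and $-\infty$ otherwise. An outcome gives the buyers disjoint bundles $X_i$ and charges them payments $p_i$. Its revenue is $\sum_i p_i$. The outcome is
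\begin{itemize}
\item \emph{envy-free} with item prices $\rho\in\mathbb{R}_{\ge0}^J$ if $p_i=\rho(X_i):=\sum_{j\in X_i}\rho_j$, and no buyer $i$ strictly prefers any $X\subseteq J$ at payment $\rho(X)$;
\item \emph{pairwise envy-free} if all utilities are nonnegative, and no buyer strictly prefers another buyer's bundle at that buyer's payment.
\end{itemize}
These are the definitions of~\cite{CLZ}. In particular, items may remain unsold, and the seller breaks ties among best bundles. We \emph{withhold} an item by pricing it above all valuations. In an envy-free outcome the items of $X_i\setminus S_i$ have price zero, so we always assume $X_i\subseteq S_i$.

Let $\Ritem$ and $\Rbundle$ be the suprema of the revenue over the two kinds of outcomes. A \emph{$c$-approximation} is a polynomial-time algorithm that returns item prices and an envy-free outcome with revenue at least $\Ritem/c$.

\subsection{Demands}

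For a price $t>0$, the \emph{maximum demand} and the \emph{forced demand} of buyer $i$ are
\[
D_i(t)=\begin{cases}\min\{\lfloor b_i/t\rfloor,\,m+1\}&\text{if }t\le v_i,\\0&\text{if }t>v_i,\end{cases}
\qquad
d_i(t)=\begin{cases}D_i(t)&\text{if }t<v_i,\\0&\text{if }t\ge v_i.\end{cases}
\]
They can differ only at $t=v_i$, where the buyer is indifferent. Note that they are not truncated at $|S_i|$.

\begin{lemma}\label{lem:basic}
In an envy-free outcome, the following hold for every buyer $i$.
\begin{enumerate}
\item[(a)] Each item of $X_i$ costs at most $\min\{v_i,b_i\}$, and no more than any item of $S_i\setminus X_i$.
\item[(b)] If $t>0$ and $W=\{j:\rho_j\le t\}$, then $|X_i\cap W|\ge\min\{|S_i\cap W|,\,d_i(t)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, the buyer is over budget, or gains by dropping an item or by exchanging it for a cheaper one. If (b) fails, then $t<v_i$ and some $j\in S_i\cap W$ is not in $X_i$. By (a) we have $X_i\subseteq W$, so $\rho(X_i)+\rho_j\le d_i(t)\,t\le b_i$. The buyer gains by adding $j$. \qed
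\end{proof}

\subsection{Set systems and signals}\label{sec:signals}

A \emph{monomial} is a conjunction of Boolean literals, and a \emph{halfspace} is a linear threshold function.

\begin{theorem}[{\cite[Theorem 1.1]{FGRW}}]\label{thm:fgrw}
For every constant $\delta>0$ the following task is NP-hard. Given labeled examples from a Boolean cube such that some monomial agrees with a $1-\delta$ fraction of them, find a halfspace that agrees with a $1/2+\delta$ fraction of them.
\end{theorem}

A \emph{set system} consists of a nonempty ground set $G$ and two nonempty lists $\mathcal A,\mathcal B$ of subsets of $G$. For $U\subseteq G$, let $\alpha(U)$ and $\beta(U)$ be the fractions of the sets in $\mathcal A$ and in $\mathcal B$ that meet $U$. Fix $\eta\in(0,1/4]$. The system is \emph{separable} if some $U^*$ has $\alpha(U^*)\ge1-\eta$ and $\beta(U^*)\le\eta$. A set $U$ \emph{distinguishes} if $|\alpha(U)-\beta(U)|>\eta$. Theorem~\ref{thm:fgrw} translates as follows (proof in Appendix~\ref{app:learn}).

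\begin{lemma}\label{lem:learn}
For every fixed $\eta$, no polynomial-time algorithm finds a distinguishing set in every separable system, unless $P=NP$.
\end{lemma}

Both reductions fix an integer $K\ge2$, take $\eta=1/K^2$, and turn a separable system into a market. The market contains \emph{signal} items in $K$ layers. Each layer has a specified number of copies of every element of $G$. For $A\subseteq G$, let $A^{(r)}$ be the set of all copies in layer $r$ of the elements of $A$. Given item prices, put
\[
U_r(t)=\{g\in G:\text{some copy of $g$ in layer $r$ costs at most }t\}.
\]
The prices are \emph{uninformative} if no set $U_r(t)$ distinguishes.

Suppose that the market has $\Ritem\ge R_1$, while every envy-free outcome with uninformative prices earns at most $R_0$. A $c$-approximation with $c<R_1/R_0$ must then return prices for which some $U_r(t)$ distinguishes. There are only polynomially many such sets, and we can try them all. By Lemma~\ref{lem:learn}, this implies $P=NP$.

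\section{A lower bound for general markets and for $b_i\ge v_i$}\label{sec:two}

In this section we prove the lower bounds $2$ and $3/2$ with one construction. It has a parameter $h\in\{0,1\}$, which is $0$ for the first bound and $1$ for the second.

\subsection{Detailed description}

Let $\gamma=4^{-K-1}$. For $1\le l\le K$, let $t_l=1-4^{-l}$ and $s_l=t_l-\gamma$. Then
\begin{equation}\label{eq:par}
2s_l>t_l,\qquad\text{and}\qquad 2s_r>1+t_l>2t_l\quad\text{for }l<r\le K.
\end{equation}
Indeed, $2\gamma<t_l$, and $l<r\le K$ gives $2s_r\ge 2-4^{-l}(\frac12+\frac18)$.

A \emph{test} is a tuple $(l,A,B_1,\dots,B_K)$ with $1\le l\le K$, $A\in\mathcal A$ and $B_1,\dots,B_K\in\mathcal B$. We call $l$ its \emph{class}. There are $T=K|\mathcal A||\mathcal B|^K$ tests. Put $M=K^2|G|$ and $n_0=MT$. The items are of three kinds:
\begin{itemize}
\item the signals, with $T$ copies of each element in each layer, which makes $n_0/K$ signals in all;
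\item $M$ \emph{private items} for each test;
\item a \emph{pool} of $n_0+h(n_0+1)$ items.
\end{itemize}
The buyers are also of three kinds.
\begin{itemize}
\item Each test $(l,A,B_1,\dots,B_K)$ has $M$ \emph{owners}, one for each of its private items. An owner has valuation $1+\gamma$ and budget $1+t_l$. Her preference-set consists of her private item, the pool, and $\bigcup_{r>l}B_r^{(r)}$.
\item The same test has one \emph{watcher}, with valuation and budget $t_l$. Her preference-set consists of the $M$ private items of the test and $A^{(l)}$.
\item There are $n_0+1$ \emph{guards}, with valuation $1+\gamma$ and budget $1+h$. Their preference-set is the pool.
\end{itemize}
For fixed $K$, the market is built in polynomial time.

The guards keep the pool prices above $1$. An owner can thus add a pool item to her private item only if the latter costs less than $t_l$. This discount attracts the watcher, who has to be diverted by a cheap signal in layer $l$. Cheap signals in layer $l$ in turn keep the owners of lower classes from buying pool items.

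\subsection{Main result}

We first describe the hidden pricing.

\begin{lemma}\label{lem:yes}
If the system is separable, then $\Ritem\ge(2+h-3/K)\,n_0$.
\end{lemma}

\begin{proof}
Price the pool at $1+\gamma$. In layer $r$, price the copies of the elements of $U^*$ at $s_r$, and withhold the other signals. Give each guard $h$ pool items. She has utility zero and can do no better. Give the watcher of a test $(l,A,B_1,\dots,B_K)$ one signal of $A^{(l)}$ at price $s_l$ if $A$ meets $U^*$, and nothing otherwise. There are enough copies, since there are $T$ watchers. The rest of the test is handled as follows.
\begin{enumerate}
\item \emph{Some $B_r$ with $r>l$ meets $U^*$.} Take the least such $r$, and sell each owner her private item at $s_r$. It is a cheapest item in her set, and by~\eqref{eq:par} she cannot afford two items. The watcher cannot afford a private item, because $s_r>t_l$.
\item \emph{No such $B_r$ meets $U^*$, but $A$ does.} Price the private items at $s_l$. Sell each owner her private item and one pool item, for a total of $1+t_l$. This is a best bundle, since the private item is the only item of her set that costs less than her valuation.
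\item \emph{Otherwise.} Withhold the private items and give the owners nothing. No item of their sets costs less than their valuation.
\end{enumerate}
In each case the watcher either can afford no item of her set, or holds a cheapest one and by~\eqref{eq:par} cannot afford two. The pool suffices for all owners and guards. So the outcome is envy-free.

In each class, at least a $1-K\eta=1-1/K$ fraction of the tests fall in case~2. The owners therefore pay at least
\[
\Bigl(1-\frac1K\Bigr)\frac{n_0}{K}\sum_{l=1}^K(2-4^{-l})\ \ge\ \Bigl(2-\frac3K\Bigr)n_0 .
\]
The guards pay at least $hn_0$. \qed
\end{proof}

Now fix an arbitrary envy-free outcome.

\begin{lemma}\label{lem:pool}
Every pool item costs more than $1$.
\end{lemma}

\begin{proof}
Suppose that the set $W$ of pool items costing at most $1$ is nonempty. By Lemma~\ref{lem:basic}(b), each guard holds at least $\min\{|W|,1+h\}$ items of $W$. If $|W|\le1+h$, two guards hold the same item. Otherwise the guards hold at least $(1+h)(n_0+1)$ items, which is one more than the pool contains. \qed
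\end{proof}

Call an owner \emph{doubled} if she holds at least two items and no signal. Write $U_r=U_r(1)$.

\begin{lemma}\label{lem:double}
If the test $(l,A,B_1,\dots,B_K)$ has a doubled owner, then $A$ meets $U_l$, and $B_r\cap U_r=\emptyset$ for every $r>l$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pool}, the doubled owner cannot afford two pool items. So she holds her private item and one pool item, and the private item costs less than $t_l$. By Lemma~\ref{lem:basic}(a), every signal in her set costs at least as much as her pool item, hence more than $1$. This gives $B_r\cap U_r=\emptyset$ for $r>l$.

All owners of the test have the same signals in their sets. For each of them, the private item is therefore the only item of her set that can cost at most $1$. If it does, she holds it, by Lemma~\ref{lem:basic}(b) with $t=1$. The watcher has budget below $1$, so she holds no private item. But her set contains an item that costs less than $t_l$, so her bundle is not empty. She must hold a signal of $A^{(l)}$, and it costs less than $1$. Hence $A$ meets $U_l$. \qed
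\end{proof}

\begin{lemma}\label{lem:no}
If the prices are uninformative, the revenue is at most $(1+h+7/K)\,n_0$.
\end{lemma}

\begin{proof}
Let $\beta_r=\beta(U_r)$, so that $\alpha(U_r)\le\beta_r+\eta$. By Lemma~\ref{lem:double}, the fraction of tests that have a doubled owner is at most
\[
\frac1K\sum_{l=1}^K\alpha(U_l)\prod_{r>l}(1-\beta_r)
\ \le\ \eta+\frac1K\sum_{l=1}^K\beta_l\prod_{r>l}(1-\beta_r)
\ =\ \eta+\frac1K\Bigl(1-\prod_{r=1}^K(1-\beta_r)\Bigr)\ \le\ \frac2K .
\]
So at most $2n_0/K$ owners are doubled, and at most $n_0/K$ owners hold a signal. Each of these owners pays less than $2$. Every other owner holds at most one item and pays at most $1+\gamma$. The watchers together pay at most $T\le n_0/K$. By Lemma~\ref{lem:pool}, a guard holds at most $h$ items and pays at most $h(1+\gamma)$. The revenue is thus at most
\[
(1+\gamma)n_0+\frac{4n_0}{K}+h(1+\gamma)(n_0+1)\ \le\ \Bigl(1+h+\frac7K\Bigr)n_0,
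\]
where we used $\gamma\le1/K$ and $1+\gamma\le n_0/K$. \qed
\end{proof}

\begin{theorem}\label{thm:two}
Let $\epsilon>0$. Unless $P=NP$, the optimal envy-free item pricing has
\begin{enumerate}
\item[(a)] no $(2-\epsilon)$-approximation, even if $b_i\ge(1-\epsilon)v_i$ for all buyers;
\item[(b)] no $(3/2-\epsilon)$-approximation, even if $b_i\ge v_i$ for all buyers.
\end{enumerate}
Both statements hold with all valuations and budgets in $[3/4,2]$.
\end{theorem}

\begin{proof}
By Section~\ref{sec:signals} and Lemmas~\ref{lem:yes} and~\ref{lem:no}, a ratio below $(2+h-3/K)/(1+h+7/K)$ implies $P=NP$. As $K$ grows, this quotient tends to $2$ for $h=0$ and to $3/2$ for $h=1$. Owners and watchers always satisfy $b_i\ge v_i$, and so do the guards when $h=1$. When $h=0$, the guards have $b_i=v_i/(1+\gamma)$, which is at least $(1-\epsilon)v_i$ for large $K$. \qed
\end{proof}

\section{A lower bound for $b_i<v_i$}\label{sec:low}

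When all budgets are below the valuations, a buyer is willing to spend her whole budget on one item. The seller can then gain by raising prices, and the factor $2$ is no longer hard. In this section we show that the factor $1+\ln2$ still is.

\subsection{Detailed description}

For $1\le l\le K$, let $c_l=2K/(2K-l)\in(1,2]$. Let $w_l=1$ for $l<K$, and $w_K=K$. This is a discrete version of the standard equal-revenue distribution:
\begin{equation}\label{eq:er}
c_l\sum_{r\ge l}w_r=2K\quad\text{for all }l,\qquad
\sum_{l=1}^Kw_lc_l=2K\Lambda_K,\quad\text{where }\Lambda_K=1+\sum_{q=K+1}^{2K-1}\frac1q .
\end{equation}

A test is now a tuple $(A_1,B_1,\dots,A_K,B_K)$ with all $A_r\in\mathcal A$ and $B_r\in\mathcal B$. There are $T=(|\mathcal A||\mathcal B|)^K$ tests. The only items are the signals, with $2KT$ copies of each element in each layer. Every buyer has valuation $3$.
\begin{itemize}
\item For each test and each $l$, there are $w_l$ \emph{customers} of class $l$. They have budget $c_l$ and preference-set $\bigcup_{r<l}B_r^{(r)}\cup\bigcup_{r\ge l}A_r^{(r)}$.
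\item There are $m+1$ guards, with budget $1$ and preference-set $J$.
\end{itemize}
If some item cost at most $1$, every guard would need an item, which is impossible. Hence all prices exceed $1$ in an envy-free outcome. A customer then buys a single cheapest item of her set if she can afford it, and otherwise buys nothing.

\subsection{Main result}

\begin{lemma}\label{lem:yes2}
If the system is separable, then $\Ritem\ge2KT\,(1-1/K)\Lambda_K$.
\end{lemma}

\begin{proof}
In layer $r$, price the copies of the elements of $U^*$ at $c_r$, and withhold the rest. The guards can afford nothing. There are fewer than $2KT$ customers, so each one who can afford a cheapest item of her set can be given one. This outcome is envy-free. A customer of class $l$ pays $c_l$ if $A_l$ meets $U^*$ and none of $B_1,\dots,B_{l-1}$ does. This happens for at least a $1-K\eta$ fraction of the tests. Now apply~\eqref{eq:er}. \qed
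\end{proof}

\begin{lemma}\label{lem:no2}
An envy-free outcome with uninformative prices has revenue at most $2KT\,(1+4/K)$.
\end{lemma}

\begin{proof}
Draw a test uniformly at random. Let $\mu_l$ be the lowest price in the set of its customers of class $l$, with $\mu_l=\infty$ if the set is empty. By independence,
\[
\Pr[\mu_l>t]=\prod_{r<l}\bigl(1-\beta(U_r(t))\bigr)\prod_{r\ge l}\bigl(1-\alpha(U_r(t))\bigr).
\]
All factors lie in $[0,1]$, and replacing $\beta$ by $\alpha$ changes a factor by at most $\eta$. Hence $\Pr[\mu_l>t]$ and $\Pr[\mu_1>t]$ differ by at most $K\eta=1/K$ for every $t$.

A customer of class $l$ pays $f_l(\mu_l)$, where $f_l(x)=x$ for $x\le c_l$ and $f_l(x)=0$ otherwise. Every nonnegative random variable $\mu$ satisfies
\[
\mathbb{E}f_l(\mu)=\int_0^{c_l}\bigl(\Pr[\mu>t]-\Pr[\mu>c_l]\bigr)\,dt .
\]
Since $c_l\le2$, we get $\mathbb{E}f_l(\mu_l)\le\mathbb{E}f_l(\mu_1)+4/K$. By~\eqref{eq:er}, $\sum_lw_lf_l(x)\le2K$ for every $x$. Also $\sum_lw_l\le2K$. So the average revenue of a test is at most $2K+2K\cdot4/K$. The guards pay nothing. \qed
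\end{proof}

\begin{theorem}\label{thm:low}
Let $\epsilon>0$. Unless $P=NP$, the optimal envy-free item pricing has no $(1+\ln2-\epsilon)$-approximation on markets where $b_i<v_i$ for all buyers.
\end{theorem}

\begin{proof}
The quotient of the bounds in Lemmas~\ref{lem:yes2} and~\ref{lem:no2} is $(1-1/K)\Lambda_K/(1+4/K)$, which tends to $1+\ln2$. The claim follows as in Section~\ref{sec:signals}. \qed
\end{proof}

\section{An ascending price algorithm for all markets}

In this section we show that Theorems~\ref{thm:two}(a) and~\ref{thm:low} are tight. Buyers with empty preference-sets are ignored.

\subsection{Critical prices and closed sets}

The \emph{critical prices} are the numbers $v_i$ and $b_i/k$, for $i\in I$ and integers $1\le k\le m+1$. Let $C$ be their set. The auction visits, in increasing order, the critical prices and the midpoints between consecutive elements of $C\cup\{0\}$. If $t$ is critical and $t'$ is the price visited just before it, then no critical price lies in $[t',t)$. Therefore
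\begin{equation}\label{eq:prev}
d_i(t')=D_i(t)\quad\text{for all }i.
\end{equation}

Let $J_t$ be the set of items that have no price yet when the auction reaches $t$. The \emph{active} buyers are $I_t=\{i:S_i\subseteq J_t\}$. For $U\subseteq J_t$, define the interested buyers and the \emph{surplus} by
\[
N_t(U)=\{i\in I_t:S_i\cap U\ne\emptyset\},\qquad e_t(U)=|U|-\sum_{i\in N_t(U)}d_i(t).
\]
The set $U$ is \emph{closed} if the buyers $i\in N_t(U)$ can be given disjoint subsets of $S_i\cap U$ of sizes $d_i(t)$.

The function $e_t$ is a modular function minus a coverage function. It is thus supermodular, and a union of maximizers is a maximizer. Let $F_t$ be the largest maximizer. To compute it, join a source to each item of $J_t$ with capacity $1$, each item to its interested active buyers with infinite capacity, and each active buyer $i$ to a sink with capacity $d_i(t)$. The cheapest cut with the items $U$ on the source side has capacity $|J_t|-e_t(U)$. So $F_t$ is given by the minimum cut with the largest source side.

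\begin{lemma}\label{lem:closed}
For every visited price $t$ the following hold.
\begin{enumerate}
\item[(a)] The set $F_t$ is closed.
\item[(b)] Every closed set is contained in $F_t$.
\item[(c)] If $t$ is critical, all items of $F_t$ can be matched to interested active buyers so that each buyer $i$ receives at most $D_i(t)$ items.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $R\subseteq N_t(F_t)$ and $W=F_t\cap\bigcup_{i\in R}S_i$. No buyer of $R$ lies in $N_t(F_t\setminus W)$, so
\[
e_t(F_t)\ \ge\ e_t(F_t\setminus W)\ \ge\ e_t(F_t)-|W|+\sum_{i\in R}d_i(t).
\]
Thus $|W|\ge\sum_{i\in R}d_i(t)$, and Hall's theorem applies.

(b) If $U$ is closed, the buyers of $N_t(U)\setminus N_t(F_t)$ can be given their forced demands inside $U\setminus F_t$. Hence $e_t(F_t\cup U)\ge e_t(F_t)$, which gives $U\subseteq F_t$.

(c) Let $t'$ be the previous price. We have $J_t=J_{t'}\setminus F_{t'}$ and $I_t=I_{t'}\setminus N_{t'}(F_{t'})$. By~\eqref{eq:prev}, every $W\subseteq J_t$ satisfies
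\[
0\ \ge\ e_{t'}(F_{t'}\cup W)-e_{t'}(F_{t'})\ =\ |W|-\sum_{i\in N_t(W)}D_i(t).
\]
Hall's theorem applies again. \qed
\end{proof}

\subsection{Detailed description}

\begin{algorithm}[h]
\caption{An ascending price algorithm for arbitrary budgets}\label{alg:main}
\begin{algorithmic}[1]
\For{each visited price $t$, in increasing order}
\State Compute $F_t$, and give its items the price $t$.
\State Match each buyer $i\in N_t(F_t)$ to $d_i(t)$ items of $S_i\cap F_t$.
\State Use augmenting paths to reach a maximum matching of $F_t$ to $N_t(F_t)$ with capacities $D_i(t)$.
\State Sell the matched items. Remove the items $F_t$ and the buyers $N_t(F_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Line~3 of Algorithm~\ref{alg:main} is possible by Lemma~\ref{lem:closed}(a). There are $O(nm)$ rounds, each taking polynomial time. In the last round all forced demands vanish, so every item receives a price. Each buyer $i$ is removed at exactly one price $\pi_i$, which is the lowest price in $S_i$.

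Augmenting never reduces the number of items of a buyer. So a buyer with $\pi_i\ne v_i$ receives exactly $d_i(\pi_i)$ items. This number is at most $m$, so it equals $\lfloor b_i/\pi_i\rfloor$ when $\pi_i<v_i$. Define
\[
H=\{i:\pi_i<v_i,\ \pi_i\le b_i\},\qquad Q_t=\{i:\pi_i=v_i=t\}.
\]
A buyer $i\in H$ receives $x_i=\lfloor b_i/\pi_i\rfloor\ge1$ items. If $Q_t\ne\emptyset$, then $t$ is critical and all of $F_t$ is sold, by Lemma~\ref{lem:closed}(c). The buyers of $Q_t$ then receive $e_t(F_t)$ items in total. No other buyer receives anything. The revenue is therefore
\begin{equation}\label{eq:rev}
\sum_{i\in H}x_i\pi_i+R_Q,\qquad\text{where }R_Q=\sum_{t:\,Q_t\ne\emptyset}t\,e_t(F_t).
\end{equation}

\subsection{Main result}

\begin{lemma}\label{lem:ef}
The outcome of Algorithm~\ref{alg:main} is envy-free.
\end{lemma}

\begin{proof}
No buyer exceeds her budget. If $\pi_i<v_i$, buyer $i$ holds as many items of $S_i$ as she can afford, all at the lowest price in $S_i$. If $\pi_i\ge v_i$, she has utility zero, and no bundle gives her more. \qed
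\end{proof}

\begin{lemma}\label{lem:bound}
$\Ritem\le\sum_{i\in H}b_i+R_Q$.
\end{lemma}

\begin{proof}
Consider any envy-free outcome, with bundles $Y_i$ and prices $\rho$. We extract from it a closed set for each critical price $t$.

Let $W_t=\{j:\rho_j\le t\}$. Call buyer $i$ \emph{short} at $t$ if $|Y_i\cap W_t|<d_i(t)$. By Lemma~\ref{lem:basic}(b), a short buyer holds all of $S_i\cap W_t$. Let $V_t$ consist of the items of $W_t\cap J_t$ that no short buyer holds. Then no buyer of $N_t(V_t)$ is short. Moreover,
\begin{equation}\label{eq:inside}
Y_i\cap W_t\subseteq V_t\quad\text{for every $i\in I_t$ who is not short at $t$.}
\end{equation}
So each $i\in N_t(V_t)$ holds at least $d_i(t)$ items of $V_t$. Hence $V_t$ is closed, and $V_t\subseteq F_t$ by Lemma~\ref{lem:closed}(b).

Now take a buyer $i$ with $Y_i\ne\emptyset$, and let $t=\min\{v_i,b_i\}$. This price is critical. We have $Y_i\subseteq W_t$ and $d_i(t)\le1$, so $i$ is not short at $t$. If $i\notin I_t$, then $\pi_i<t$. If $i\in I_t$, then $Y_i\subseteq V_t\subseteq F_t$ by~\eqref{eq:inside}, and so $\pi_i=t$. In both cases $\pi_i\le\min\{v_i,b_i\}$. Thus every buyer who receives something belongs to $H$ or to some $Q_t$.

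The buyers of $H$ pay at most their budgets. A buyer $i\in Q_t$ is active at $t$ and has $d_i(t)=0$ and $Y_i\subseteq W_t$. So $Y_i\subseteq V_t$ by~\eqref{eq:inside}. The other buyers of $N_t(V_t)$ hold at least their forced demands in $V_t$. Consequently
\[
\sum_{i\in Q_t}|Y_i|\ \le\ e_t(V_t)\ \le\ e_t(F_t),
\]
and the buyers of $Q_t$ pay at most $t\,e_t(F_t)$ in total. \qed
\end{proof}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg:main} is a $2$-approximation of the optimal envy-free item pricing in every matching market with budgets. If $k\ge1$ is an integer and $b_i\ge kv_i$ for all buyers, it is a $(1+1/k)$-approximation.
\end{theorem}

\begin{proof}
Each $i\in H$ has $b_i<(x_i+1)\pi_i=(1+1/x_i)\,x_i\pi_i$. Here $x_i\ge1$ always, and $x_i\ge k$ if $b_i\ge kv_i$. Combine this with~\eqref{eq:rev} and Lemmas~\ref{lem:ef} and~\ref{lem:bound}. \qed
\end{proof}

\begin{theorem}\label{thm:scale}
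On markets where $b_i<v_i$ for all buyers, the optimal envy-free item pricing has a $(1+\ln2)$-approximation.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main}. No buyer can afford an item priced at her valuation, so $R_Q=0$. For $\lambda\ge1$, multiply all prices by $\lambda$, and let each buyer $i$ keep $\lfloor b_i/(\lambda\pi_i)\rfloor$ of her items. If this number is positive, then $\lambda\pi_i\le b_i<v_i$. So she belongs to $H$, has enough items, and keeps a best bundle. If it is zero, she can afford no item of her set. The scaled outcome is therefore envy-free.

For $i\in H$, let $\lambda_i=b_i/(x_i\pi_i)\in[1,2)$. Return the best scaled outcome with $\lambda\in\{1\}\cup\{\lambda_i:i\in H\}$, and let $R$ be its revenue. Put
\[
g(\lambda)=\sum_{i\in H:\,\lambda_i\ge\lambda}x_i\pi_i .
\]
A buyer with $\lambda_i\ge\lambda$ keeps all her items, so scaling by $\lambda$ earns at least $\lambda g(\lambda)$. If $g(\lambda)>0$, rounding $\lambda$ up to the nearest $\lambda_i$ leaves $g$ unchanged. Hence $g(\lambda)\le R/\lambda$ for all $\lambda\ge1$. By Lemma~\ref{lem:bound},
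\[
\Ritem\ \le\ \sum_{i\in H}\lambda_ix_i\pi_i\ =\ g(1)+\int_1^2g(\lambda)\,d\lambda\ \le\ (1+\ln2)\,R .
\]
\qed
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} E.~Aigner-Horev and E.~Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences}, 587, 2022. arXiv:1901.09527.

\bibitem{Ausubel} L.~M. Ausubel. An efficient ascending-bid auction for multiple objects. \emph{American Economic Review}, 94(5):1452--1475, 2004.

\bibitem{BFMZ} S.~Br\^anzei, A.~Filos-Ratsikas, P.~B. Miltersen, and Y.~Zeng. Walrasian pricing in multi-unit auctions. arXiv:1602.08719.

\bibitem{Briest} P.~Briest. Uniform budgets and the envy-free pricing problem. In \emph{ICALP}, 2008.

\bibitem{CIS} I.~Caragiannis, A.~B. Ipsen, and S.~Skoulakis. Revenue guarantees in autobidding platforms. arXiv:2602.14815, 2026.

\bibitem{CCKK} P.~Chalermsook, J.~Chuzhoy, S.~Kannan, and S.~Khanna. Improved hardness results for profit maximization pricing problems with unlimited supply. In \emph{APPROX-RANDOM}, pages 73--84, 2012.

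\bibitem{CLN} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In \emph{FOCS}, 2013. arXiv:1308.2617.

\bibitem{CGSS} B.~R. Chaudhury, J.~Garg, E.~Sharma, and J.~Song. Revenue-optimal pricing for budget-constrained buyers in data markets. arXiv:2602.13897, 2026.

\bibitem{CLSZ} R.~Colini-Baldeschi, S.~Leonardi, P.~Sankowski, and Q.~Zhang. Revenue maximizing envy-free fixed-price auctions with budgets. In \emph{WINE}, pages 233--246, 2014.

\bibitem{CLZ} R.~Colini-Baldeschi, S.~Leonardi, and Q.~Zhang. Revenue maximizing envy-free pricing in matching markets with budgets. arXiv:1610.09221, 2016.

\bibitem{DGS} G.~Demange, D.~Gale, and M.~Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94(4):863--872, 1986.

\bibitem{FFLS} M.~Feldman, A.~Fiat, S.~Leonardi, and P.~Sankowski. Revenue maximizing envy-free multi-unit auctions with budgets. In \emph{EC}, pages 532--549, 2012.

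\bibitem{FGKP} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem{FGRW} V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM Journal on Computing}, 41(6), 2012. arXiv:1012.0729.

\bibitem{FGL} S.~Finster, P.~W. Goldberg, and E.~Lock. Competitive and revenue-optimal pricing with budgets. \emph{Theoretical Economics}, 20:1135--1153, 2025.

\bibitem{GHKKKM} V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry. On profit-maximizing envy-free pricing. In \emph{SODA}, pages 1164--1173, 2005.

\bibitem{LTY} G.~van der Laan, D.~Talman, and Z.~Yang. Equilibrium in the assignment market under budget constraints. Discussion Papers in Economics 18/17, University of York, 2018.

\end{thebibliography}

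\appendix

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}

\begin{proof}
We use such an algorithm to solve the task of Theorem~\ref{thm:fgrw} with $\delta=\eta/4$. Let $q$ be the fraction of examples labeled false. If $|q-1/2|\ge\delta$, a constant halfspace solves the task. Otherwise $q$ and $1-q$ both exceed $1/4$.

Let $G$ be the set of literals, and represent each example by the set of literals that it falsifies. Let $\mathcal A$ list the examples labeled false and $\mathcal B$ those labeled true. The conjunction of the literals in $U$ is false exactly on the examples that meet $U$. Its agreement with the labels is thus
\[
a(U)=q\,\alpha(U)+(1-q)\bigl(1-\beta(U)\bigr).
\]
The promised monomial $U^*$ has $a(U^*)\ge1-\delta$. So $1-\alpha(U^*)$ and $\beta(U^*)$ are at most $4\delta=\eta$, and the system is separable.

For every $U$, the agreement $a(U)$ is within $\delta$ of $\frac12+\frac12(\alpha(U)-\beta(U))$. If $U$ distinguishes, then $|a(U)-1/2|>\eta/2-\delta=\delta$. The conjunction and its negation are both halfspaces, and one of them solves the task. \qed
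\end{proof}

\section{Limits of item pricing against bundle pricing}

Here we return to the benchmark of~\cite{CLZ}, in the scenario where that paper obtains the ratio $4$ with item prices. The following bound needs no complexity assumption. We do not claim that it is tight.

\begin{theorem}\label{thm:gap}
For every $\epsilon>0$ there is a market with $b_i\ge v_i$ for all buyers and $\Rbundle>(5/2-\epsilon)\,\Ritem$.
\end{theorem}

\begin{proof}
Let $k\ge4$ and $\gamma=1/k$. The items form disjoint sets $P$, $P'$ and $Z$, of sizes $k$, $k$ and $2k-1$. The buyers are as follows.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lccc}
Buyers & Valuation & Budget & Preference-set\\ \hline
$k$ high buyers & $2$ & $2$ & $P\cup P'\cup Z$\\
$k$ low buyers & $1+2\gamma$ & $2+2\gamma$ & $P\cup P'$\\
two watchers & $2+2\gamma$ & $2+2\gamma$ & $P$ and $P'$, respectively\\
one wholesaler & $1$ & $k$ & $Z$
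\end{tabular}
\end{center}

With bundle prices, sell each low buyer a pair consisting of one item of $P$ and one of $P'$ for $2+2\gamma$. Sell each high buyer one item of $Z$ for $2$. Sell the wholesaler the remaining $k-1$ items for $k-1$. A high buyer can afford only the single items, which all give her utility zero. A low buyer has utility $2\gamma$ for every pair and no value for the other bundles. The watchers and the wholesaler have utility zero, and no sold bundle gives them more. So the outcome is pairwise envy-free, and $\Rbundle\ge5k+1$.

Now consider an envy-free outcome with item prices. Suppose that some item of $P\cup P'$ costs at most $1+\gamma$. By Lemma~\ref{lem:basic}(b), there cannot be just one such item, and each low buyer holds two of them. The low buyers then hold all of $P\cup P'$ at such prices, and the watchers are envious. So all items of $P\cup P'$ cost more than $1+\gamma$. In the same way, if an item of $Z$ cost at most $1$, the high buyers would need $2k$ items of $Z$. Hence all prices exceed $1$.

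It follows that the wholesaler buys nothing, and that each high or low buyer buys at most one item. If no low buyer buys, these $2k$ buyers pay at most $2k$ in total. Otherwise a low buyer holds an item costing at most $1+2\gamma$. By Lemma~\ref{lem:basic}(a), each of the $2k$ buyers then pays at most $1+2\gamma$, for a total of at most $2k+4$. The watchers together pay at most $5$. Thus $\Ritem\le2k+9$, and $(5k+1)/(2k+9)$ tends to $5/2$. \qed
\end{proof}

\end{document}
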